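\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mylmm}{Lemma}
\newtheorem{mythm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Mr.\ Gerber's Lemma by a Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a biased bit $X$ and its output $Y$ through a binary symmetric channel, Mr.\ Gerber's Lemma of Hsu, Asoodeh, Salamatian and Calmon gives the largest value of $H(Y|W)$ at a fixed $H(X|W)$ over all Markov chains $W\to X\to Y$. We prove it without duality, concave envelopes, or case analysis. Up to a constant, both entropies are integrals of one curve attached to $W$, against weights whose ratio is monotone. This curve crosses that of an erasure channel only once, and the lemma follows by integrating a pointwise inequality. The same argument identifies all maximizers and yields (i) Mrs.\ Gerber's Lemma and (ii) both lemmas for Arimoto conditional entropy of every order $\beta\ge2$.
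\end{abstract}

\section{Introduction}
The Information Bottleneck (IB) \cite{tishby} and the Privacy Funnel (PF) \cite{makhdoumi} ask opposite questions about a Markov chain $W\to X\to Y$ with $P_{XY}$ fixed. At a given value of $I(W;X)$, the IB makes $I(W;Y)$ as large as possible, and the PF makes it as small as possible. Their solutions are thus the lower and upper boundaries of the set
\begin{equation}\label{eq:set}
\big\{\big(H(X|W),H(Y|W)\big):\ W\to X\to Y\big\}.
\end{equation}

Both boundaries are known when $X\sim\mathrm{Bernoulli}(q)$ and $P_{Y|X}$ is a binary symmetric channel (BSC). The lower one is Mrs.\ Gerber's Lemma, due to Wyner and Ziv \cite{wz}. Hsu \textit{et al.} \cite[Theorem~2]{hasc} determined the upper one and named it Mr.\ Gerber's Lemma. It consists of a line segment and, when $q\ne\frac12$, a curved arc.

The proofs of the full lemma that we know of, in \cite{hasc} and in its journal sequel \cite{ac}, follow the method of Witsenhausen and Wyner \cite{ww}. One shows that the achievable set is convex and compact, passes to the conjugate of its boundary, and identifies that conjugate with the concave envelope of a Lagrangian. In \cite{hasc}, the envelope is then found in four regimes of the multiplier, and two families of optimizers are read off from it.

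In this paper, we replace these steps by a direct comparison of an arbitrary $W$ with one explicit channel. The comparison uses the curve
\[
\kappa_W(t)=\E\min\{P_{X|W}(0|W),\,P_{X|W}(1|W),\,t\}
\]
and two evident facts about it: $\kappa_W\le q$, and $\kappa_W(t)/t$ is non-increasing. The only calculus needed is the second derivative of the binary entropy, which the envelope method needs as well. We also reprove the three other theorems of \cite{hasc}, correcting an interchange of minimum and maximum in the two Arimoto statements.

The ingredients of the argument are classical. Writing an information measure as a mixture of Bayes risks is the subject of \cite{lv,rw}. The curve $\kappa_W$ is the risk of Chow's rule with a reject option \cite{chow}, and an equivalent curve describes degradation of symmetric channels \cite{ru}. Deducing an integral inequality from one sign change is the idea of the cut criterion of Karlin and Novikoff \cite{kn}. Our contribution is to observe that, in these terms, the bias of $X$ acts only as a ceiling on $\kappa_W$, so that the segment and the arc can be treated at once.

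The closest related results concern information combining. The segment is the erasure bound of \cite{land,ssz05}. Geng \textit{et al.} \cite{geng} derived that bound for symmetric channels by comparing Lorenz curves, taking the convexity lemma of \cite{wz} as an input. Sutskover \textit{et al.} \cite{ssz07} studied combining under joint constraints on entropy and error probability by Carath\'eodory-type arguments; our ceiling is a constraint of this kind. Moment methods appear in \cite{jiang}, and combining bounds for Arimoto conditional entropy in \cite{hirche}. None of these results is used below.

Section~\ref{sec:geo} sets up the curve $\kappa_W$, and Section~\ref{sec:gerber} states the theorems. The entire proof of Mr.\ Gerber's Lemma consists of Section~\ref{sec:geo} and Appendix~A.

\section{Geometry of Risk Curves}\label{sec:geo}
\subsection{Notation}
For $a,b\in[0,1]$, write $\bar a\triangleq1-a$ and $a\star b\triangleq a\bar b+\bar ab$. Logarithms are natural, and $h_b$ is the binary entropy function. Throughout, $\Pr(X=1)=q\le\frac12$, and $P_{Y|X}$ is a BSC with crossover probability $\delta\in[0,1]$. The proofs assume $q>0$. For $q=0$, the bit $X$ is constant and the statements are trivial, with $0/0$ read as $0$.

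The variable $W$ satisfies $W\to X\to Y$ and may have any alphabet. We put $p_W\triangleq\Pr(X=1|W)$, so that $\E p_W=q$ and
\[
H(X|W)=\E h_b(p_W),\qquad H(Y|W)=\E h_b(\delta\star p_W).
\]

\subsection{Entropy as an Integral}
\begin{mydef}[Risk Curve]
The risk curve of $W$ is
\[
\kappa_W(t)\triangleq\E\min\{p_W,\bar p_W,t\},\qquad 0\le t\le\tfrac12 .
\]
\end{mydef}
It is the least expected cost of guessing $X$ from $W$ when an error costs $1$ and abstaining costs $t$.

\begin{mylmm}\label{lm:int}
Let $\varphi$ be continuous on $[0,1]$, $C^2$ on $(0,1)$, and concave or convex, with $\varphi(p)=\varphi(\bar p)$. Then
\[
\E\varphi(p_W)=\varphi(0)-\int_0^{1/2}\kappa_W(t)\,\varphi''(t)\,dt .
\]
\end{mylmm}
\begin{proof}
By symmetry $\varphi'(\frac12)=0$, so for $p\le\frac12$,
\begin{align*}
\varphi(0)-\varphi(p)&=\int_0^p\!\!\int_s^{1/2}\varphi''(t)\,dt\,ds\\
&=\int_0^{1/2}\min\{p,t\}\,\varphi''(t)\,dt .
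\end{align*}
Set $p=\min\{p_W,\bar p_W\}$ and take expectations. The integrals may be exchanged because $\varphi''$ has one sign.
\end{proof}

\subsection{Crossing an Erasure Channel}
For $\alpha\in[0,1]$, let $z\triangleq\max\{\alpha,2q\}$ and $r\triangleq q/z$. Then $q\le r\le\frac12$ and $\alpha r=\min\{q,\alpha/2\}$. Let $W_\alpha$ be a copy of $X$ in which a $1$ is erased with probability $\alpha r/q\le1$ and a $0$ with probability $\alpha\bar r/\bar q\le 1$. An erasure has probability $\alpha$ and posterior $r$, while the other outputs reveal $X$. Hence
\begin{equation}\label{eq:erasure}
\kappa_{W_\alpha}(t)=\alpha\min\{r,t\}=\min\{q,\alpha t\},\qquad 0\le t\le\tfrac12 .
\end{equation}

We say that a function $D$ \emph{crosses at} $\tau\in[0,\frac12]$ if $D\ge0$ on $(0,\tau)$ and $D\le0$ on $(\tau,\frac12]$.

\begin{mylmm}\label{lm:cross}
For all $W$ and $\alpha$, the difference $\kappa_W-\kappa_{W_\alpha}$ crosses at $\tau=\sup\{t\in[0,\frac12]:\kappa_W(t)\ge\alpha t\}$.
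\end{mylmm}
\begin{proof}
The ratio $\kappa_W(t)/t=\E\min\{p_W/t,\bar p_W/t,1\}$ is non-increasing, so $\kappa_W(t)\ge\alpha t$ for $t<\tau$. For $t>\tau$, we have both $\kappa_W(t)<\alpha t$ and $\kappa_W(t)\le\E p_W=q$. Now compare with \eqref{eq:erasure}.
\end{proof}

\section{The Gerber Lemmas}\label{sec:gerber}
We now compare the integrals of Lemma~\ref{lm:int}, first for Shannon entropy and then for Arimoto conditional entropy. Let $U(q,x)$ and $L(q,x)$ denote the largest and smallest values of $H(Y|W)$ subject to $H(X|W)=x$, for $0\le x\le h_b(q)$.

\subsection{Mr.\ Gerber's Lemma}
The following is \cite[Theorem~2]{hasc}.

\begin{mythm}[Mr.\ Gerber's Lemma]\label{thm:mr}
Let $0\le q\le\frac12$. For $\alpha\in[0,1]$ and $z=\max\{\alpha,2q\}$, put
\[
x_\alpha=\alpha h_b\Big(\frac qz\Big),\qquad
y_\alpha=\alpha h_b\Big(\delta\star\frac qz\Big)+\bar\alpha h_b(\delta).
\]
Then $x_\alpha$ takes every value in $[0,h_b(q)]$, and $U(q,x_\alpha)=y_\alpha$. Moreover, $H(X|W)\le x_\alpha$ implies $H(Y|W)\le y_\alpha$.
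\end{mythm}
\begin{proof}
Given in Appendix~A.
\end{proof}

For the PF, this says that the least leakage $I(W;Y)$ compatible with $I(W;X)\ge h_b(q)-x_\alpha$ is $h_b(\delta\star q)-y_\alpha$. The proof contains a single inequality, so its equality case is easy to read off. If $\delta\notin\{0,\frac12,1\}$, then $W$ attains $(x_\alpha,y_\alpha)$ exactly when $p_W$ has the law of $p_{W_\alpha}$ (Appendix~B).

\subsection{Mrs.\ Gerber's Lemma}
The lower boundary comes from a second crossing. For $0\le p\le q$, the prior $q$ is a mixture of $p$ and $\bar p$. There is therefore a variable $V_p$, with $V_p\to X\to Y$, whose posterior takes only these values. Its risk curve is $\min\{p,t\}$. Every $\kappa_W$ is non-decreasing and satisfies $\kappa_W(t)\le t$, so
\begin{equation}\label{eq:cross2}
\kappa_{V_p}-\kappa_W\ \text{ crosses at }\ \tau=\sup\{t:\kappa_W(t)\le p\}.
\end{equation}

\begin{mythm}[Mrs.\ Gerber's Lemma \cite{wz,ww}]\label{thm:mrs}
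For $0\le p\le q\le\frac12$, we have $L(q,h_b(p))=h_b(\delta\star p)$.
\end{mythm}
\begin{proof}
Given in Appendix~C.
\end{proof}

\subsection{The Arimoto Versions}
For $\beta\ge2$, let $K(p)\triangleq(p^\beta+\bar p^{\,\beta})^{1/\beta}$, and write
\[
K(X|W)\triangleq\E K(p_W),\qquad K(Y|W)\triangleq\E K(\delta\star p_W).
\]
Arimoto conditional entropy is $H_\beta(\cdot|W)=\Gamma(K(\cdot|W))$, where $\Gamma(x)\triangleq\frac{\beta}{1-\beta}\log x$. Let $U_\beta(q,x)$ and $L_\beta(q,x)$ be the largest and smallest values of $K(Y|W)$ subject to $K(X|W)=x$, for $K(q)\le x\le1$. The same two crossings give the boundaries found in \cite[Theorems~3 and~4]{hasc}.

\begin{mythm}[Arimoto's Mrs.\ and Mr.\ Gerber's Lemmas]\label{thm:ari}
Let $0\le q\le\frac12$ and $\beta\ge2$. The graph of $L_\beta(q,\cdot)$ is
\[
\big\{\big(K(p),K(\delta\star p)\big):0\le p\le q\big\},
\]
and the graph of $U_\beta(q,\cdot)$ consists of the points
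\[
\Big(\bar\alpha+\alpha K\Big(\frac qz\Big),\ \alpha K\Big(\delta\star\frac qz\Big)+\bar\alpha K(\delta)\Big)
\]
with $\alpha\in[0,1]$ and $z=\max\{\alpha,2q\}$. Furthermore,
\begin{align}
\Gamma(L_\beta(q,x))&=\max_{H_\beta(X|W)\le\Gamma(x)}H_\beta(Y|W),\label{eq:max}\\
\Gamma(U_\beta(q,x))&=\min_{H_\beta(X|W)\ge\Gamma(x)}H_\beta(Y|W).\label{eq:min}
\end{align}
\end{mythm}
\begin{proof}
Given in Appendix~D.
\end{proof}

In \cite{hasc}, the right-hand sides of \eqref{eq:max} and \eqref{eq:min} are interchanged. Since $\Gamma$ is decreasing, that version would force $L_\beta=U_\beta$. This fails, for example, at $\beta=2$, $q=\frac12$, $\delta=\frac14$ and $x=K(\frac18)$, where $L_\beta\approx0.7552$ and $U_\beta\approx0.7575$.

\subsection{Matched Channels}
The posteriors $p$ and $\bar p$ of $V_p$ stay optimal when their weights change. By \cite[Theorem~1]{hasc}, this is a general phenomenon, and it too can be proved without envelopes. In this subsection, $X$ and $Y$ have arbitrary finite alphabets, $\mathbf T$ is the matrix of $P_{Y|X}$, and $f$ and $g$ are fixed continuous functions on the two probability simplices. Call a discrete law of the posterior vector $\mathbf p$ \emph{optimal} if it minimizes $\E g(\mathbf T\mathbf p)$ among the discrete laws with the same $\E\mathbf p$ and $\E f(\mathbf p)$.

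\begin{mythm}[Matched Channel]\label{thm:match}
If $\mu$ is optimal, then so is every law $\mu'$ carried by the atoms of $\mu$.
\end{mythm}
\begin{proof}
Given in Appendix~E.
\end{proof}

\section{Final Remarks}
In the binary symmetric case, both boundaries of \eqref{eq:set} come from the way a risk curve meets the broken lines $\min\{q,\alpha t\}$ and $\min\{p,t\}$. These crossings involve neither the noise level nor the information measure. Those enter only through the ratio of two second derivatives, and the direction in which this ratio is monotone decides which channel maximizes the entropy. This explains why the same two channels are extremal for Shannon entropy and for Arimoto entropy of order $\beta\ge2$, with their roles reversed.

\appendix
\subsection{Proof of Theorem~\ref{thm:mr} (Mr.\ Gerber's Lemma)}
The channel $W_\alpha$ attains the pair $(x_\alpha,y_\alpha)$, and $x_\alpha$ moves continuously from $x_0=0$ to $x_1=h_b(q)$. It remains to prove the last claim of the theorem.

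We have $h_b''(t)=-1/(t\bar t)$ and $(\delta\star t)(1-\delta\star t)=\delta\bar\delta+(1-2\delta)^2t\bar t$. Lemma~\ref{lm:int}, applied to $h_b$ and to $h_b(\delta\star\cdot)$, therefore gives
\begin{align*}
H(X|W)&=\int_0^{1/2}\kappa_W(t)\,\frac{dt}{t\bar t},\\
H(Y|W)&=h_b(\delta)+\int_0^{1/2}\rho(t)\,\kappa_W(t)\,\frac{dt}{t\bar t},
\end{align*}
where
\[
\rho(t)\triangleq\frac{(1-2\delta)^2\,t\bar t}{\delta\bar\delta+(1-2\delta)^2\,t\bar t}
\]
is non-negative and non-decreasing on $[0,\frac12]$ (with $\rho\equiv1$ if $\delta\bar\delta=0$). By Lemma~\ref{lm:cross}, $D=\kappa_W-\kappa_{W_\alpha}$ crosses at some $\tau$, so
\begin{equation}\label{eq:point}
\rho(t)D(t)\le\rho(\tau)D(t),\qquad 0<t\le\tfrac12 .
\end{equation}
Integrating against $dt/(t\bar t)$ yields
\[
H(Y|W)-y_\alpha\le\rho(\tau)\big(H(X|W)-x_\alpha\big),
\]
and the right-hand side is at most $0$ if $H(X|W)\le x_\alpha$. \qed

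\subsection{Equality in Theorem~\ref{thm:mr}}
For $\delta\notin\{0,\frac12,1\}$, the function $\rho$ is strictly increasing. If $W$ attains $(x_\alpha,y_\alpha)$, then \eqref{eq:point} is an equality almost everywhere, so $D\equiv0$ by continuity. Let $M=\min\{p_W,\bar p_W\}$. The right derivative of $\kappa_W$ at $t$ is $\Pr(M>t)$, so by \eqref{eq:erasure}, $M$ equals $r$ with probability $\alpha$ and $0$ otherwise. If $r<\frac12$, then $\E M=\alpha r=q=\E p_W$, which forces $p_W=M$. If $r=\frac12$, then $p_W\in\{0,\frac12,1\}$, the value $\frac12$ has mass $\alpha$, and $\E p_W=q$ fixes the other two masses. Either way, $p_W$ has the law of $p_{W_\alpha}$. The converse is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:mrs} (Mrs.\ Gerber's Lemma)}
The channel $V_p$ attains $(h_b(p),h_b(\delta\star p))$. By \eqref{eq:cross2}, inequality \eqref{eq:point} holds for $D=\kappa_{V_p}-\kappa_W$. It integrates to
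\[
h_b(\delta\star p)-H(Y|W)\le\rho(\tau)\big(h_b(p)-H(X|W)\big),
\]
whose right-hand side vanishes when $H(X|W)=h_b(p)$. \qed

\subsection{Proof of Theorem~\ref{thm:ari} (The Arimoto Versions)}
By symmetry, assume $c\triangleq1-2\delta\ge0$, and let $G(t)\triangleq K(\delta\star t)$. Differentiating twice gives $K''(t)=(\beta-1)(t\bar t)^{\beta-2}K(t)^{1-2\beta}>0$ on $(0,1)$. Thus $\rho_\beta\triangleq G''/K''$ equals
\[
\rho_\beta(t)=c^2\Big(c^2+\frac{\delta\bar\delta}{t\bar t}\Big)^{\beta-2}\Big(\frac{K(t)}{G(t)}\Big)^{2\beta-1}.
\]
We claim that $\rho_\beta$ is non-increasing on $(0,\frac12]$. Since $\beta\ge2$, it suffices to show this for $K/G$. Put $u=1-2t$ and $k(u)=K(\frac{1-u}{2})$, so that $K(t)/G(t)=k(u)/k(cu)$. We have
\begin{align*}
e(u)&\triangleq\frac{uk'(u)}{k(u)}=\frac{u\,m(u)}{1+u\,m(u)},\quad\text{where}\\
m(u)&\triangleq\frac{(1+u)^{\beta-1}-(1-u)^{\beta-1}}{(1+u)^{\beta-1}+(1-u)^{\beta-1}}.
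\end{align*}
As $m$ is non-negative and increasing on $[0,1]$, so is $e$. Hence $u\frac{d}{du}\log\frac{k(u)}{k(cu)}=e(u)-e(cu)\ge0$, which proves the claim.

Now let $A$ and $B$ be two choices of $W$ such that $K(X|A)=K(X|B)$ and $D=\kappa_A-\kappa_B$ crosses at $\tau$. Lemma~\ref{lm:int} gives $\int_0^{1/2}DK''\,dt=0$. If $\tau>0$, the same lemma and the claim give
\begin{align*}
K(Y|B)-K(Y|A)&=\int_0^{1/2}\rho_\beta DK''\,dt\\
&\ge\rho_\beta(\tau)\int_0^{1/2}DK''\,dt=0 .
\end{align*}
If $\tau=0$, then $D\le0$, so $D\equiv0$ and $K(Y|B)=K(Y|A)$. Apply this to the pairs $(V_p,W)$ and $(W,W_\alpha)$, using \eqref{eq:cross2} and Lemma~\ref{lm:cross}. Whenever $K(X|V_p)=K(X|W)=K(X|W_\alpha)$, we obtain
\[
K(Y|V_p)\le K(Y|W)\le K(Y|W_\alpha).
\]

The channels $V_p$ and $W_\alpha$ attain the points listed in the theorem, and their risk curves grow with $p$ and $\alpha$. By Lemma~\ref{lm:int}, along either family the first coordinate decreases strictly and continuously from $1$ to $K(q)$, while the second does not increase. So the two families trace the entire graphs of $L_\beta(q,\cdot)$ and $U_\beta(q,\cdot)$, and both functions are non-decreasing. It follows that $L_\beta(q,x)$ is the minimum of $K(Y|W)$ subject to $K(X|W)\ge x$, and $U_\beta(q,x)$ is its maximum subject to $K(X|W)\le x$. Applying the decreasing map $\Gamma$ gives \eqref{eq:max} and \eqref{eq:min}. \qed

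\subsection{Proof of Theorem~\ref{thm:match} (Matched Channel)}
Whether $\mu'$ is optimal depends only on its mean of $(\mathbf p,f(\mathbf p),g(\mathbf T\mathbf p))$. The mean of a bounded random vector in $\mathbb R^d$ is a finite convex combination of its values, so we may take $\mu'$ finitely supported. Then $\varepsilon\mu'\le\mu$ for some $\varepsilon>0$. Suppose a law $\nu$ had the same $\E\mathbf p$ and $\E f(\mathbf p)$ as $\mu'$ and a smaller $\E g(\mathbf T\mathbf p)$. Then $\mu-\varepsilon\mu'+\varepsilon\nu$ would be a probability law that improves on $\mu$ in the same way, a contradiction. \qed

\end{document}
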